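# MEAN VALUE THEOREMS FOR CORRESPONDENCES AND THE EXISTENCE OF NORMALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot's mean value theorem derives a Lipschitz estimate for a closed multimapping $F:X\rightrightarrows Y$ between Banach spaces from a bound on its coderivative, assuming that normals obey a fuzzy minimization rule. We show that this rule need not be assumed for normal cones which are affinely invariant and compatible with convexity and products. It suffices that the epigraph of each proper lower semicontinuous function on a space $W$ have one non-horizontal normal. One can take $W=\ell_2(X\times Y)$, or $W=X\times Y$ if this space contains a complemented copy of its square. For spaces of the latter kind we deduce that the mean value estimates on their complemented subspaces imply the fuzzy calculus rules.

*Key words and phrases.* Coderivative, fuzzy calculus, mean value theorem, multimapping, normal cone, normal sprout, trustworthiness.

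## 1. Introduction

The nonsmooth mean value theorems of Lebourg [12], Zagrodny [15] and Clarke and Ledyaev [2] share a pattern of proof: an auxiliary function is minimized, and a calculus rule converts the minimizer into a subgradient. The same pattern gives coderivative criteria for the pseudo-Lipschitz (or Aubin) property of a multimapping $F:X\rightrightarrows Y$, that is, for estimates of the form
$$d(y,F(x'))\le c\|x-x'\|\qquad(x,x'\in U,\ y\in F(x)\cap V).$$
Penot [14, Theorem 3.1] proved such a criterion for abstract normals, postulating the calculus rule under the name of *amiability*. Later treatments either postulate a similar rule, trustworthiness [7], [8], or work in a setting where it is known, such as Fréchet normals in Asplund spaces [13]. Penot left open whether amiability coincides with trustworthiness, whether his estimates imply fuzzy calculus rules, and how they relate to multidirectional inequalities.

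This note replaces the calculus rule by a bare existence assumption, which we call *fertility*: the epigraph of each proper lower semicontinuous (l.s.c.) function has a non-horizontal normal somewhere. Nothing is asked about the position or the slope of this normal. The normal cone must satisfy three elementary conditions, and fertility is required on a space containing a sequence of independent copies of $X\times Y$. The space $\ell_2(X\times Y)$ always qualifies, and so does $X\times Y$ itself if it contains a complemented copy of its square. For such cones, and for spaces with this last property, we answer the three questions above.

We also weaken the hypothesis on the coderivative when $F(U)$ has empty interior. In that case it is enough to exclude normals whose slopes lie in an arbitrarily short interval $]c,c'[$.

Ioffe [6], Zhu [16] and Lassonde [10], [11] proved that many fuzzy rules and mean value inequalities are equivalent to one another. The comparison of such rules with the existence of subgradients goes back to Ioffe [5]. In the Fréchet case both properties characterize Asplund spaces (Fabian [4]), so for that cone we obtain no new spaces.

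The closest earlier work is that of Jules and Lassonde [9]. Using inf-convolutions, they showed for abstract subdifferentials that dense subdifferentiability is equivalent to trustworthiness (a notion originally defined with weak\* neighborhoods), to a weak\* Lipschitz separation property, and to a strong compact separation property. Amiability is Lipschitz separation *in norm and without compactness*, which is what the proof of the coderivative criterion uses when $Y$ is infinite dimensional. We know of no earlier derivation of it from the existence of abstract normals.

Our argument combines the usual decoupling of variables [1], [10] with the classical idea of condensation of singularities. Infinitely many rescaled copies of one minimization problem are added up. A single normal to the epigraph of the sum gives multipliers for all the copies, and its boundedness forces their errors to tend to zero.

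Section 2 contains the definitions and Section 3 the main result. Section 4 treats the equivalences and the sharpness of the assumptions.

## 2. Natural normal cones and fertility

All spaces are real Banach spaces, and $X,Y,Z,W$ are nonzero. Products carry the sum norm unless otherwise stated, $B(z,r)$ is a closed ball, and $B^*$ is the dual unit ball. The function $\iota_S$ equals $0$ on $S$ and $+\infty$ elsewhere.

**Definition 2.1.** A *natural normal cone* assigns to each closed subset $S$ of a Banach space $Z$ and each $z\in S$ a cone $N(S,z)\subset Z^*$ so that:

(C) if $S$ is convex, then $N(S,z)=\{z^*:\langle z^*,u-z\rangle\le0\ \ \forall u\in S\}$;

(I) $N(S,z)=L^*N(LS+a,Lz+a)$ for every linear isomorphism $L:Z\to Z'$ and every $a\in Z'$;

(P) $N(S_1\times S_2,(z_1,z_2))\subset N(S_1,z_1)\times N(S_2,z_2)$.

Condition (C) is (N2) of [14]. Conditions like (I) and (P) are mentioned there as optional. The *sprout* of $N$ is $\widehat N:=N\cap B^*$.

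**Example.** The Fréchet, contingent, quadratic and Clarke normal cones are natural, as one checks from their definitions. So is the sequential weak\* stabilization of any natural normal cone.

Following [14], we call $N$ *amiable with respect to* a closed set $S\subset Z$ if the following holds. Whenever a convex Lipschitzian function $g$ on $Z$ attains its infimum over $S$ at $z$, and $\varepsilon>0$, there are $z'\in B(z,\varepsilon)$ and $z''\in S\cap B(z,\varepsilon)$ with
$$0\in\partial g(z')+N(S,z'')+\varepsilon B^*.$$
This property is unaffected by renorming. It is equivalent to the amiability of $\widehat N$ in the sense of [14]. Indeed, $g$ can be scaled to have rate one; the normal obtained then has norm at most $1+\varepsilon$ and can be divided by $1+\varepsilon$.

**Definition 2.2.** The cone $N$ is *fertile on $W$* if, for each proper l.s.c. function $\Phi:W\to\mathbb R\cup\{+\infty\}$, the set $\operatorname{epi}\Phi$ has at some point a normal $(w^*,t^*)$ with $t^*\ne0$.

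For the Fréchet or contingent cone, this means that each such $\Phi$ has a Fréchet or Dini–Hadamard subgradient, respectively, at one point at least.

**Definition 2.3.** The space $W$ *absorbs* $Z$ if there are bounded linear maps $i_n:Z\to W$ and $p_n:W\to Z$ ($n\ge1$) with $p_ni_n=I_Z$ and $p_mi_n=0$ for $m\ne n$.

No uniform bound on these maps is required. Grouping the indices in blocks shows that $W$ then absorbs every power $Z^k$. Composing with an embedding and a projection shows that it absorbs every complemented subspace of $Z^k$.

**Example.** The spaces $c_0(Z)$ and $\ell_p(Z)$ absorb $Z$.

**Example.** A space $Z$ containing a complemented copy of $Z\times Z$ absorbs itself. Indeed, there are operators $j_1,j_2,q_1,q_2$ on $Z$ with $q_1j_1=q_2j_2=I$ and $q_1j_2=q_2j_1=0$, and one can take $i_n=j_2^{\,n-1}j_1$, $p_n=q_1q_2^{\,n-1}$. This covers $\ell_p(\Gamma)$ and $c_0(\Gamma)$ for infinite $\Gamma$, as well as $L_p[0,1]$, $C[0,1]$ and every space of the form $\ell_2(E)$.

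A multimapping $F:X\rightrightarrows Y$ is identified with its graph and is called *closed* if its graph is closed. Its *coderivative* at $(x,y)\in F$ is
$$D^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N(F,(x,y))\}.$$

## 3. Mean value estimates for multimappings

We write $B(V,\beta):=V+B(0,\beta)$ and $e(C,D):=\sup_{y\in C}d(y,D)$, with $d(y,\emptyset)=+\infty$ and $e(\emptyset,D)=0$.

**Theorem 3.1.** *Let $N$ be a natural normal cone which is fertile on some Banach space absorbing $X\times Y$. Let $F:X\rightrightarrows Y$ be closed, let $U\subset X$ be open and convex, and let $V\subset Y$, $\beta>0$, $c\ge0$. Suppose that*
$$\|x^*\|\le c\|y^*\|\quad\text{whenever }x\in U,\ y\in F(x)\cap B(V,\beta),\ x^*\in D^*F(x,y)(y^*).\tag{3.1}$$
*Then*
$$e(F(x)\cap V,F(x'))\le c\|x-x'\|\quad\text{for all }x,x'\in U\text{ with }c\|x-x'\|<\beta.\tag{3.2}$$
*If $F(U)$ has empty interior, (3.2) already holds when, for some $c'>c$, none of the pairs $(x^*,y^*)$ considered in (3.1) satisfies*
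$$c\|y^*\|<\|x^*\|<c'\|y^*\|.$$

The mapping $x\mapsto2x$ on $\mathbb R$, with $c=1$ and $c'=2$, shows that the last assertion needs a restriction such as the one made on $F(U)$.

The hypothesis $\|\widehat D^*F(x,y)\|_s\le c$ of [14] means that $\|y^*\|\ge s/c$ for every $(x^*,-y^*)\in\widehat N(F,(x,y))$ with $\|x^*\|\ge s$. In that notation the theorem gives the following statement.

**Corollary 3.1.** *Let $N$ and $F$ be as in Theorem 3.1. Let $0<s<1$, $c\ge s$ and $\alpha,\beta>0$. Suppose that $\|\widehat D^*F(x,y)\|_s\le c$ for $x\in B(x_0,\alpha)$ and $y\in F(x)\cap B(V,\beta)$. Then, for every positive $\rho<\min(\alpha,\beta/(2c))$,*
$$e(F(x)\cap V,F(x'))\le c\|x-x'\|\qquad\forall x,x'\in B(x_0,\rho).$$

*Proof.* A normal with $\|x^*\|>c\|y^*\|$ can be scaled so that $\|x^*\|=s$. Then $\|y^*\|<s/c\le1$, so it belongs to the sprout and violates the hypothesis. Thus (3.1) holds with $U=\operatorname{int}B(x_0,\alpha)$. $\square$

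Fertility is also a necessary condition.

**Corollary 3.2.** *Let $N$ be natural. If (3.1) implies (3.2) for all closed $F:X\rightrightarrows Y$ and all $U,V,\beta,c$ as above, then $N$ is fertile on $Y$. The converse holds when $Y$ absorbs $X\times Y$, for instance when $Y\cong Y\times Y$ and $X$ is finite dimensional or equal to $Y$.*

*Proof.* The converse is Theorem 3.1. For the first assertion, suppose that $\Phi$ is proper and l.s.c. on $Y$ and that all normals to its epigraph are horizontal. Write $X\cong\mathbb R\times X_0$ and set $F(t,u):=\{y:\Phi(y)\le t\}$.

By (I), (P) and (C), all normals to $F$ have $x^*=0$. So (3.1) holds with $c=0$, $U=X$, $V=Y$, and (3.2) makes $F$ constant. But a point $y\in\operatorname{dom}\Phi$ lies in $F(\Phi(y),0)$ and not in $F(\Phi(y)-1,0)$. $\square$

The main step towards the theorem is the following fuzzy rule.

**Proposition 3.1.** *Let $N$ be natural and fertile on a space $W$ absorbing $Z$. Let $f_1,\dots,f_k:Z\to\mathbb R\cup\{+\infty\}$ be l.s.c. and finite at $\bar z$. Suppose that, for some $r>0$,*
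$$\lim_{\eta\downarrow0}\ \inf\Big\{\sum_jf_j(z_j):\ z_j\in B(\bar z,r),\ \|z_j-z_1\|\le\eta\ \ \forall j\Big\}\ \ge\ \sum_jf_j(\bar z).\tag{3.3}$$
*Then, for each $\varepsilon>0$, there are points $(z_j,t_j)\in\operatorname{epi}f_j$ within $\varepsilon$ of $(\bar z,f_j(\bar z))$ and functionals $z_j^*$ such that*
$$(z_j^*,-1)\in N(\operatorname{epi}f_j,(z_j,t_j))\quad(1\le j\le k),\qquad\|z_1^*+\dots+z_k^*\|<\varepsilon.$$

*Proof.* By (I) we may assume that $\bar z=0$ and $f_j(0)=0$ for all $j$. We may also assume that $k\ge2$ and $f_k=0$. Indeed, appending the zero function preserves (3.3), and the corresponding functional vanishes by (C).

*Step 1. Construction of one function on $W$.* Give $H:=Z^k\times\mathbb R^k$ the maximum norm, and put
$$S:=\{(z,t)\in H:t_j\ge f_j(z_j)\ \ \forall j\},\qquad\ell(z,t):=t_1+\dots+t_k.$$
The set $S$ is closed and contains $0$. Since $H$ is isomorphic to a complemented subspace of $Z^{2k}$, it is absorbed by $W$. Let $i_n:H\to W$ and $p_n:W\to H$ be the corresponding maps, rescaled so that $\|p_n\|=1$. Set $a_n:=n^2\|i_n\|\ge1$.

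By (3.3) there is $\eta_n\in\,]0,1/n]$ such that
$$a_n\ell(z,t)\ge-2^{-n}\quad\text{if }(z,t)\in S,\ \|z_j\|\le r\text{ and }\|z_j-z_1\|\le n\eta_n\text{ for all }j.\tag{3.4}$$
Define an automorphism $T_n$ of $H$ by
$$T_n(z,t):=\Big(\frac{z_1}n,\ \frac{z_1}n+\eta_nz_2,\ \dots,\ \frac{z_1}n+\eta_nz_k,\ \frac t{\eta_n}\Big).$$
Put $A_n:=T_np_n$ and $J_n:=i_nT_n^{-1}$, so that $A_nJ_n=I_H$ and $A_mJ_n=0$ for $m\ne n$. Let
$$\varphi_n:=(a_n\ell+\iota_S)\circ A_n,\qquad\Phi:=\sum_{n\ge1}\varphi_n.$$

Suppose that $\|w\|\le R$ and $n\ge\max(R,2R/r)$. Then $(z,t):=A_nw$ satisfies
$$\|z_j\|\le2R/n\le r,\qquad\|z_j-z_1\|\le R\eta_n\le n\eta_n,$$
so $\varphi_n(w)\ge-2^{-n}$ by (3.4). Hence, on each ball, all but finitely many of the l.s.c. functions $\varphi_n+2^{-n}$ are nonnegative. It follows that $\Phi:W\to\mathbb R\cup\{+\infty\}$ is well defined and l.s.c. It is proper because $\Phi(0)=0$.

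By fertility there are $(w,\tau)\in\operatorname{epi}\Phi$ and
$$(w^*,\sigma)\in N(\operatorname{epi}\Phi,(w,\tau))\quad\text{with }\sigma\in\{-1,1\}.$$
These remain fixed for the rest of the proof.

*Step 2. The normal gives a multiplier for each copy.* Let $W_n:=\ker A_n$. For $h\in H$ and $v\in W_n$ we have
$$\Phi(J_nh+v)=a_n\ell(h)+\iota_S(h)+\Phi(v).$$
Therefore the isomorphism
$$H\times(W_n\times\mathbb R)\to W\times\mathbb R,\qquad(h,v,s)\mapsto(J_nh+v,\ s+a_n\ell(h))$$
maps $S\times\operatorname{epi}(\Phi|_{W_n})$ onto $\operatorname{epi}\Phi$. The $H$-component of the preimage of $(w,\tau)$ is $h_n:=A_nw$. Applying (I) and (P) and dividing by $a_n$, we obtain
$$h_n^*:=a_n^{-1}J_n^*w^*+\sigma\ell\in N(S,h_n).$$
Denote the components of $h_n$ by $z_{jn},t_{jn}$ and those of $h_n^*$ by $z_{jn}^*,t_{jn}^*$. Up to the order of the coordinates, $S$ is the product of the sets $\operatorname{epi}f_j$. So (I) and (P) give
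$$(z_{jn}^*,t_{jn}^*)\in N(\operatorname{epi}f_j,(z_{jn},t_{jn})).$$

*Step 3. Passage to the limit.* The functional $T_n^*(h_n^*-\sigma\ell)=a_n^{-1}i_n^*w^*$ has norm at most $\theta_n:=\|w^*\|/n^2$. Reading off its components, we get
$$\Big\|\sum_jz_{jn}^*\Big\|\le n\theta_n,\qquad\|z_{jn}^*\|\le\frac{\theta_n}{\eta_n}\ \ (j\ge2),\qquad|t_{jn}^*-\sigma|\le\eta_n\theta_n\ \ (j\ge1).\tag{3.5}$$
As $n\le1/\eta_n$, the first two inequalities give $\|z_{jn}^*\|\le k\theta_n/\eta_n$ for all $j$, including $j=1$.

Since $f_k=0$, condition (C) yields $t_{kn}^*\le0$. Hence $\sigma=-1$ by (3.5). For large $n$ we thus have $t_{jn}^*\le-1/2$ for all $j$. Put $u_{jn}^*:=z_{jn}^*/|t_{jn}^*|$. Then $(u_{jn}^*,-1)$ is normal to $\operatorname{epi}f_j$ at $(z_{jn},t_{jn})$, and
$$\|u_{jn}^*-z_{jn}^*\|\le2\eta_n\theta_n\|z_{jn}^*\|\le2k\theta_n^2.$$
Consequently
$$\Big\|\sum_ju_{jn}^*\Big\|\le n\theta_n+2k^2\theta_n^2\longrightarrow0.$$

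It remains to locate the points. We have $\|z_{jn}\|\le2\|w\|/n\to0$, so $\liminf_nt_{jn}\ge0$ by lower semicontinuity. Since $\Phi(w)$ is finite, the terms $\varphi_n(w)=a_n\sum_jt_{jn}$ tend to $0$. As $a_n\ge1$, it follows that $t_{jn}\to0$ for every $j$. Any sufficiently large $n$ gives the conclusion. $\square$

**Corollary 3.3.** *If $N$ is natural and fertile on a space absorbing $Z$, then $N$ is amiable with respect to every closed subset of $Z$.*

*Proof.* Let a convex Lipschitzian function $g$ attain its infimum over a closed set $S$ at $\bar z$. Because $g$ is Lipschitzian, (3.3) holds for $f_1=\iota_S$ and $f_2=g$. Apply Proposition 3.1. As $\operatorname{epi}f_1=S\times\mathbb R_+$, condition (P) gives $z_1^*\in N(S,z_1)$. By (C),
$$\langle z_2^*,u-z_2\rangle\le g(u)-t_2\le g(u)-g(z_2)\qquad\forall u\in Z,$$
so $z_2^*\in\partial g(z_2)$. $\square$

The remaining arguments adapt the variational scheme of [14] and of nonlocal regularity theory [8], where ranges of validity like that in (3.2) are familiar. We use Ekeland's principle [3] in the following form. If $h$ is continuous and bounded below on a complete metric space, $z_0$ is a point of it and $\kappa>0$, then some $z_1$ with $h(z_1)\le h(z_0)$ minimizes $h+\kappa d(\cdot,z_1)$.

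**Lemma 3.1.** *Let $N$ be amiable with respect to a closed multimapping $F:X\rightrightarrows Y$. Let $(a,b)\in F$, $(a',b')\in X\times Y$ and $\lambda>0$ satisfy*
$$r:=\lambda\|a-a'\|+\|b-b'\|<d(b',F(a')).$$
*Then, for each $\varepsilon>0$, there are $(u,v)\in F$, $y^*\in Y^*$ and $x^*\in D^*F(u,v)(y^*)$ with*
$$\lambda\|u-a'\|+\|v-b'\|<r+\varepsilon,\qquad\big|\|x^*\|-\lambda\big|<\varepsilon,\qquad\|y^*\|<1+\varepsilon.$$
*If moreover $r<\lambda\,d(a',F^{-1}(b'))$, one can also require $\|y^*\|>1-\varepsilon$.*

*Proof.* Let $h(x,y):=\lambda\|x-a'\|+\|y-b'\|$. Ekeland's principle gives $z_1=(x_1,y_1)\in F$ with $h(z_1)\le r$ which minimizes $h+\frac\varepsilon3\|\cdot-z_1\|$ over $F$. We have $x_1\ne a'$, since otherwise $d(b',F(a'))\le r$. Under the additional assumption we similarly have $y_1\ne b'$.

Apply amiability with a small tolerance, together with the sum rule of convex analysis. We obtain a point $z_2=(x_2,y_2)$ with $x_2\ne a'$, and with $y_2\ne b'$ under the additional assumption. We also obtain $(u,v)\in F$ with $h(u,v)<r+\varepsilon$ and a normal $(x^*,-y^*)\in N(F,(u,v))$ within $2\varepsilon/3$ of $-\partial h(z_2)$.

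Every $(u^*,v^*)\in\partial h(z_2)$ satisfies $\|u^*\|=\lambda$ and $\|v^*\|\le1$, with $\|v^*\|=1$ if $y_2\ne b'$. The estimates follow. $\square$

PROOF OF THE THEOREM. By Corollary 3.3, $N$ is amiable with respect to $F$. This is the only use of fertility. We prove the two assertions together.

Let $x\ne x'$ be points of $U$ with $c\|x-x'\|<\beta$, and let $y\in F(x)\cap V$. Choose $c<\lambda<\mu$ with $\mu\|x-x'\|<\beta$. For the second assertion require also $\lambda<c'$. Put
$$x_j:=x+\tfrac jm(x'-x)\quad(0\le j\le m),\qquad\delta:=\|x-x'\|/m.$$
Since the segment $[x,x']$ is a compact subset of $U$, we can take $m$ so large that $B(x_j,2\delta)\subset U$ for all $j$.

We construct $y_j\in F(x_j)$ with $y_0=y$ and $\|y_{j+1}-y_j\|\le\mu\delta$. Suppose that $y_0,\dots,y_j$ have been found, with $j<m$. It suffices to show that $d(y_j,F(x_{j+1}))\le\lambda\delta$. Assume the contrary, and let $\varepsilon>0$ be small.

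Take $(a,b):=(x_j,y_j)$ and $a':=x_{j+1}$. For the first assertion take $b':=y_j$. For the second take $b'\notin F(U)$ with $\|b'-y_j\|<\varepsilon$. In both cases
$$r\le\lambda\delta+\varepsilon<d(y_j,F(a'))-\varepsilon\le d(b',F(a')).$$
In the second case $F^{-1}(b')$ does not meet $U$, so that also $\lambda\,d(a',F^{-1}(b'))\ge2\lambda\delta>r$.

Lemma 3.1 provides $(u,v)$ and $(x^*,y^*)$. For $\varepsilon$ small enough,
$$\|u-a'\|\le\delta+2\varepsilon/\lambda\le2\delta,\qquad\|v-y_j\|\le\lambda\delta+3\varepsilon\le\mu\delta.$$
Hence $u\in U$ and $\|v-y\|\le(j+1)\mu\delta<\beta$. So $(x^*,y^*)$ is one of the pairs considered in (3.1). However,
$$\|x^*\|>\lambda-\varepsilon>c(1+\varepsilon)\ge c\|y^*\|,$$
and in the second case also
$$\|x^*\|<\lambda+\varepsilon<c'(1-\varepsilon)<c'\|y^*\|.$$
This contradicts the hypothesis in either case.

The construction therefore reaches $y_m\in F(x')$, and $d(y,F(x'))\le\mu\|x-x'\|$. Letting $\mu$ decrease to $c$ gives (3.2). $\square$

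In particular, both assertions of the theorem remain true if fertility is replaced by the assumption of [14] that $\widehat N$ is amiable with respect to $F$.

## 4. Equivalences, sharpness and an open problem

**A.** We return to the questions raised in [14]. Say that the *multidirectional inequality* holds in a space $E$ if the following is true. Let $S\subset E$ be closed, let $z_0\in S$, and let $D\subset E$ be a nonempty bounded closed convex set at positive distance from $S$. Then, for each $\varepsilon>0$, there are $z\in S$ and $z^*\in N(S,z)$ with
$$d\big(z,\operatorname{co}(\{z_0\}\cup D)\big)<\varepsilon,\qquad\inf_{v\in D}\langle z^*,v-z_0\rangle>0.$$
This is the geometric form of the inequality of [2].

**Theorem 4.1.** *Let $N$ be natural, and let $Z$ contain a complemented copy of $Z\times Z$. Let $\mathcal Z$ be the class of spaces isomorphic to complemented subspaces of $Z$. The following are equivalent:*

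(a) *$N$ is fertile on $Z$;*

(b) *the conclusion of Proposition 3.1 holds for every finite family of l.s.c. functions on $Z$ which are finite at a point $\bar z$ and satisfy (3.3);*

(c) *$N$ is amiable with respect to every closed subset of $Z$;*

(d) *(3.1) implies (3.2) for all closed $F:X\rightrightarrows Y$ with $X\times Y\in\mathcal Z$;*

(e) *every closed $F:\mathbb R\rightrightarrows Z$ whose coderivatives take no value other than $0$ is constant;*

(f) *the multidirectional inequality holds in every $E\in\mathcal Z$;*

(g) *the multidirectional inequality holds in $Z\times\mathbb R$ for singletons $D$.*

*Proof.* Note that $Z$ absorbs itself and that $Z\times\mathbb R\in\mathcal Z$. Proposition 3.1 gives (a)$\Rightarrow$(b), and the proof of Corollary 3.3 gives (b)$\Rightarrow$(c).

Property (c) passes to each $E\in\mathcal Z$. To see this, write $Z\cong E\times E'$, apply (c) to the set $S\times E'$ and the function $(u,u')\mapsto g(u)$, and use (I) and (P). Hence (c)$\Rightarrow$(d) by the proof of Theorem 3.1. Taking $c=0$ gives (d)$\Rightarrow$(e), and the proof of Corollary 3.2 gives (e)$\Rightarrow$(a).

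Clearly (f)$\Rightarrow$(g). To get (g)$\Rightarrow$(a), take $S=\operatorname{epi}\Phi$, $z_0=(w,\Phi(w))$ and $D=\{(w,\Phi(w)-1)\}$, where $w\in\operatorname{dom}\Phi$.

It remains to prove (c)$\Rightarrow$(f), for which we use an argument of Clarke–Ledyaev type. We may assume $z_0=0$. Let $\gamma>0$ be the distance between $S$ and $D$, let $R:=\sup_{v\in D}\|v\|$, and take $M>\max(6/\gamma,2/\varepsilon)$. The function
$$g(u):=\inf\{M\|u-tv\|-t:\ 0\le t\le1,\ v\in D\}$$
is convex, because the pairs $(tv,t)$ form a convex set. It is Lipschitzian and satisfies $g\ge-1$ and $g(0)\le0$. Ekeland's principle and amiability give $z\in S$, $z'\in E$, $z^*\in N(S,z)$ and $u^*\in\partial g(z')$ with
$$g(z)<1,\qquad g(z')<1,\qquad\|z-z'\|<1/M,\qquad\|z^*+u^*\|\le1/(2R).$$
The first inequality puts $z$ within $2/M<\varepsilon$ of $\operatorname{co}(\{0\}\cup D)$.

Consider any $t\in[0,1]$ and $v\in D$ with $M\|z'-tv\|-t<1$. Then
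$$\gamma\le\|z-v\|<3/M+(1-t)R,$$
so $1-t>\tau:=\gamma/(2R)$. For $v'\in D$ we have $tv+\tau v'\in(t+\tau)D$, and therefore
$$g(z'+\tau v')\le M\|z'-tv\|-t-\tau.$$
Taking the infimum over these $(t,v)$ gives $g(z'+\tau v')\le g(z')-\tau$. Thus $\langle u^*,v'\rangle\le-1$, and $\langle z^*,v'\rangle\ge1/2$ for all $v'\in D$. $\square$

Suppose that $N$ is contained in the contingent normal cone. A normal $(z^*,-1)$ to an epigraph can then occur only at a point of the graph. So (b) is the usual fuzzy minimization rule, with error small in norm, for the subdifferential associated with $N$. Its special case of one l.s.c. and one convex Lipschitzian function is trustworthiness in the sense of [7], [11], and it lies between (b) and (c).

On the spaces of Theorem 4.1, amiability and trustworthiness thus coincide. Moreover, the mean value estimate for rate zero and a single real variable already implies all the other listed properties.

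**B.** One example shows that two features of our hypothesis cannot be removed. Let
$$Q:=\{(x_1,x_2,x_1x_2):x_1,x_2\in\mathbb R\}\subset\mathbb R^3.$$
Call $(S,z)$ *exceptional* if, near $z$, the set $S$ is the image under an affine isomorphism of a set $Q\times A$, where $A$ is closed in some Banach space (possibly $\{0\}$). In that case let $N_0(S,z)$ consist of the continuous linear functionals attaining a local maximum over $S$ at $z$. Otherwise let $N_0(S,z)$ be the Fréchet normal cone.

In both cases $N_0(S,z)$ contains these locally supporting functionals and is contained in the Fréchet cone. This gives (C), and (I) is clear. For (P), note that a locally supporting functional of a product has locally supporting components, and that a non-exceptional product has non-exceptional factors. So $N_0$ is natural.

No nonzero linear functional has a local maximum on $Q$. The nonconstant mapping $(x_1,x_2)\mapsto x_1x_2$ therefore satisfies (3.1) with $c=0$, and the mean value estimate fails for $N_0$ on $X\times Y=\mathbb R^2\times\mathbb R$.

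Nevertheless, $N_0$ is fertile on $\mathbb R^3$. A proper l.s.c. function $\Phi$ on $\mathbb R^3$ has a Fréchet subgradient at some point $w$. Put $z=(w,\Phi(w))$. If $(\operatorname{epi}\Phi,z)$ is not exceptional, we are done. Otherwise, identify $\operatorname{epi}\Phi$ near $z=(q,a)$ with $Q\times A$, where $A\subset\mathbb R$. Let $(e_0,e_1)$ represent the upward vertical unit vector in these coordinates.

Then $q'+te_0\in Q$ for all $q'\in Q$ near $q$ and all small $t>0$. Substitution in the equation of $Q$ forces $e_0=0$. As $z$ lies on the graph of $\Phi$, we have $a-te_1\notin A$ for small $t>0$. Hence $(q',a')\mapsto-a'/e_1$ is a locally supporting functional, and it takes the value $-1$ at the vertical vector. So *the absorption assumption cannot be dropped from Theorem 3.1*.

Furthermore, the epigraph of a continuous function on $\ell_2$ is the closure of its interior, so it has no exceptional point. It has non-horizontal $N_0$-normals, since l.s.c. functions on Asplund spaces are Fréchet subdifferentiable on a dense subset of their domain [4]. As $\ell_2$ absorbs $\mathbb R^3$, *fertility cannot be restricted to continuous functions either*.

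**C.** The cone $N_0$ lacks a property shared by the Fréchet, quadratic and contingent cones: $N(T,z)\subset N(S,z)$ whenever $z\in S\subset T$. We do not know whether, for natural cones with this property, fertility on $X\times Y$ alone yields Theorem 3.1 for all Banach spaces $X$ and $Y$. Our argument also leaves aside sprouts which are not of the form $N\cap B^*$ with $N$ natural.
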